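# How Much Memory Beats the Randomized Kaczmarz Algorithm? The Memory–Sample Tradeoff for General Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed randomized Kaczmarz algorithm reads each equation once and remembers little more than its current iterate. We determine what is lost by remembering so little. For Gaussian measurements, every known noise density with finite variance and Fisher information, and every memory size, we find the least number of equations with which a one-pass algorithm can reach a given accuracy. The answer, valid in high dimension $d$ up to logarithmic factors, is an explicit functional of the noise density. A Kaczmarz iteration whose relaxation depends on the residual attains it at all memory sizes below $d^2$ bits, and for some densities far beyond. Additional memory helps exactly where the density has enough local roughness to repay the storage of an equation. The same iteration has mean squared error $O(T^{-\theta})$, for any given $\theta>1$, under a suitable noise condition.

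**Keywords:** relaxed randomized Kaczmarz algorithm, online learning, memory–sample tradeoff, smoothed Fisher information, Hellinger distance

## 1. Introduction

Suppose that a vector $x^*\in\mathbb R^d$ is observed through a stream of equations

$$y_t=\langle a_t,x^*\rangle+\xi_t,\qquad t=1,2,\ldots$$

The relaxed randomized Kaczmarz algorithm estimates it by

$$x_{t+1}=x_t+\eta_t\frac{\rho_t}{\|a_t\|^2}a_t,\qquad \rho_t=y_t-\langle a_t,x_t\rangle. \tag{1}$$

Without noise, $\eta_t=1$ gives exponential convergence (Strohmer and Vershynin, 2009; Chen and Powell, 2012). With noise, Lin and Zhou (2015) proved that a deterministic sequence $\{\eta_t\}$ gives convergence in mean square exactly when $\eta_t\to0$ and $\sum\eta_t=\infty$. Their rates approach $T^{-1}$. They asked whether $T^{-\theta}$ is possible with $1<\theta\le2$, and suggested that a condition on the noise could make it so.

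Deterministic relaxation cannot achieve this. Their inequality (20) says that the mean squared errors satisfy $e_{t+1}\ge(1-\eta_t)^2e_t+\eta_t^2\mathcal E$ with $\mathcal E>0$, whence $1/e_{t+1}\le1/e_t+1/\mathcal E$; see also Lei and Zhou (2020). A larger question remains. Which features of the noise can an iteration as cheap as (1) exploit, and how much memory is needed to exploit the others?

We answer this question for Gaussian measurements. Throughout, $\|x^*\|\le1$, the vectors $a_t$ are $N(0,I_d)$, and the $\xi_t$ have a known density $p$ with mean zero and variance at most one. All these variables are independent.

**Definition 1** *An algorithm with $M$ bits has at most $2^M$ states at each time. From a fixed state $W_0$ it computes $W_t$ as a measurable function of $(W_{t-1},a_t,y_t)$, and it outputs a function $\hat x$ of $W_T$. These functions may depend on $t$, on $p$, and on a random seed independent of the data. Let $T^*(M,\varepsilon)$ be the least $T$ for which some such algorithm achieves $\|\hat x-x^*\|\le\varepsilon$ with probability at least $2/3$ for every $\|x^*\|\le1$.*

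Our first goal is a formula for $T^*(M,\varepsilon)$ that holds for each density and for all $M$ from linear to unlimited. Our second goal is to find the place of the Kaczmarz algorithm in this tradeoff.

## 2. Main Results

Let $\gamma_s$ be the density of $N(0,s^2)$ and $p_s=p*\gamma_s$. The Fisher information of a density $q$ is $I(q)=\int q'^2/q$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

**Definition 2** *For $s>0$ and $j\in\mathbb Z$, let $Q_j=[(j-1)s,(j+1)s]$ and*

$$w_j=\int_{Q_j}p,\qquad v_j=\min_{b\in\mathbb R}\int_{Q_j}(\sqrt p-b)^2.$$

*The smoothed information and the storable information at scale $s$ are*

$$J(s)=s^2I(p_s),\qquad K(s,\lambda)=\sum_{j:\ v_j\ge\lambda w_j}v_j.$$

*Finally,*

$$N(M,\varepsilon)=\sup_{\varepsilon\le s\le1}\ \frac{d}{J(s)+K(s,d^2/M)}. \tag{2}$$

Here is how to read (2). An algorithm whose error is about $s$ sees the noise blurred at scale $s$, and gains information $J(s)$ from each equation without storing it. It can also tell roughly which interval $Q_j$ contains the noise. A stored equation from $Q_j$ costs about $d$ bits and carries information about $v_j/w_j$. Halving the error takes $d$ units of information, so storage should pay only when $v_j/w_j\ge d^2/M$.

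Our main theorem says that no algorithm does substantially better than these two strategies. Its two halves are proved in Sections 5 and 6.

**Theorem 3** *There is an absolute constant $d_0$ with the following property. Let $I(p)<\infty$, $0<\varepsilon\le1/20$ and $\ell=\log(dI(p)/\varepsilon)$. If $d\ge\max\{d_0,\ell^{11}\}$, then for every $M\ge d$,*

$$T^*(C\ell^4M,\varepsilon)\le C\ell^4N(M,\varepsilon),\qquad T^*(\ell^{-30}M,\varepsilon)\ge\ell^{-30}N(M,\varepsilon). \tag{3}$$

The density may depend on $d$, and no symmetry or shape is assumed. Its Fisher information enters only through a logarithm. Since convolution with $\gamma_\sigma$ makes the Fisher information of any distribution at most $\sigma^{-2}$, discrete and singular noise are covered after a blur as small as $\exp(-d^{c})$. We have not optimized the powers of $\ell$.

The term $J$ is attained by the iteration (1), in every dimension. This is proved in Section 4.

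**Theorem 4** *Let $R>0$ and $0<\delta<1$. There are a bounded function $\Phi$ and an integer*

$$n\le C\,\frac{d+\log(1/\delta)}{J(4R)}$$

*with the following property. Run (1) with $\eta_t=\|a_t\|^2\Phi(\rho_t)/\rho_t$, skipping any step that would leave the ball of radius $3R$ about $x_1$. If $\|x_1-x^*\|\le R$, then $\|x_{n+1}-x^*\|\le R/2$ with probability at least $1-\delta$. This remains true if each step includes a rounding error of norm at most $R/n^2$.*

The relaxation parameters here may have either sign. We call one such run a *Kaczmarz stage*.

**Corollary 5** *Under the assumptions of Theorem 3, put $N_0=\sup_{\varepsilon\le s\le1}d/J(s)$. Successive Kaczmarz stages reach accuracy $\varepsilon$ with $C\ell N_0$ equations and $Cd\ell$ bits. Every algorithm with $\ell^{-31}d^2$ bits needs at least $\ell^{-30}N_0$ equations.*

A noise condition does help, as Lin and Zhou suggested, once the relaxation may depend on the residual.

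**Corollary 6** *Let $\theta>1$, and let $p(y)$ be proportional to $(1-y^2)^{2/\theta-1}$ on $(-1,1)$. For all $d$ and $T$, there is a relaxation rule for which (1), started at $0$, satisfies $\mathbb E\|x_{T+1}-x^*\|^2\le C_\theta(d/T)^\theta$.*

The tradeoff has three regimes even for very simple noise.

**Example 1** *Suppose that a small unmarked fraction $\alpha$ of the equations is unusually accurate, so that $p=(1-\alpha)\gamma_1+\alpha\gamma_\sigma$ with $\sigma\le\alpha^{2/3}$. Put $h=\alpha^2/(\alpha+\sigma)$. Then*

$$N(M,\sigma)\asymp\begin{cases}d\,\alpha^{-4/3},& hM/d^2\le\alpha^{2/3},\\ d^5/(hM)^2,&\alpha^{2/3}\le hM/d^2\le\sqrt h,\\ d/h,& hM/d^2\ge\sqrt h.\end{cases}$$

*For $\sigma\le\alpha$, and ignoring logarithms, the Kaczmarz algorithm is therefore optimal up to $d^2\alpha^{-1/3}$ bits. The unrestricted optimum $d/\alpha$ is first reached at $d^2\alpha^{-1/2}$ bits. The calculation is at the end of Section 5.*

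## 3. Connections to Learning Theory

Sharan et al. (2019) proved the first memory–sample lower bound for regression with superlinear memory, and asked whether the Kaczmarz algorithm is optimal for nearly exact equations. For exact equations, OpenAI (2026) proved that $O(d^2)$ bits force $\Omega(d\log(1/\varepsilon))$ samples. These bounds concern logarithmic factors that (3) does not resolve. With general noise, memory can change the sample size by an arbitrary power of $d$, and the relevant memory can greatly exceed $d^2$.

The closest results at superquadratic memory concern parities on $n$ bits whose labels have bias $\beta$. Garg et al. (2021) proved that subexponentially many samples require $\Omega(n^2/\beta)$ bits. Two recent preprints (arXiv:2612.49123 and arXiv:2612.50783) obtain the optimal $\Omega(n^2/\beta^2)$, and the first also treats other concept classes. Our threshold $d^2w_j/v_j$ is a local, real-valued counterpart of this bound, although we do not use these results. In regression the low frequencies of the likelihood can be learned with little memory, and they must be controlled together with the high frequencies.

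With unlimited memory, rates for irregular noise are described by Hellinger distances; see Compton and Schramm (2026) for regression. Diakonikolas et al. (2025) proved a statistical query lower bound for lattice noise by comparing it with smooth noise. Recursive estimates with rates of order $T^{-2}$ under uniform noise go back to Rangan and Goyal (2001) and Powell (2010).

Several ingredients of our proofs are borrowed. Smoothed Fisher information was used for location estimation by Gupta et al. (2022), and optimizing the modulation of an online update goes back to Kinouchi and Caticha (1992). Lemma 7 uses the least informative distribution idea of Huber (1964). The lower bound truncates posterior densities and counts samples that are exceptional for a fixed final state, following Raz (2017) and Garg et al. (2018). Replacing bounded memory by a few exposed inputs resembles the presampling method of Unruh (2007). Lemma 13 uses limited independence in the manner of Schmidt et al. (1995).

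The main additional device is a backward process with random erasures, constructed in Section 6.4. It bounds an arbitrary $M$-bit algorithm by a product of likelihoods. Apart from a prescribed class of rough responses, all but roughly $M/d$ of these likelihoods are smoothed.

## 4. Analysis of the Relaxed Kaczmarz Algorithm

### 4.1 Preliminaries

Fisher information decreases under convolution. Together with the Cramér–Rao inequality, this gives

$$\frac{s^2}{1+s^2}\le J(s)\le1,\qquad J(s)/s^2\ \text{is nonincreasing}. \tag{4}$$

We also use the standard bounds

$$\|\sqrt q(\cdot+u)-\sqrt q\|_2^2\le\frac{u^2I(q)}4,\qquad \|q\|_\infty^2\le I(q),\qquad I(q)\ge\frac{(\int\phi'q)^2}{\int\phi^2q}. \tag{5}$$

The function $\Upsilon(z)=\sqrt{1+z^2}-1$ is even and convex, and $\Upsilon(z)\asymp\min\{z^2,|z|\}$. For $z\ge0$ we have $\Upsilon(z-1)\asymp(\sqrt z-1)^2$. For $b\ge0$ we have $\Upsilon(bz)\le\max\{b,b^2\}\Upsilon(z)$. Jensen's inequality therefore gives, for any signed kernel $\Theta$ of integral one,

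$$\Upsilon(\Theta*f)\le\|\Theta\|_1\,\big(|\Theta|*\Upsilon(f)\big). \tag{6}$$

### 4.2 Choosing the Relaxation

The current error is not known exactly, so we need one function that works over a range of errors. Let $G$ be standard normal and independent of the noise $\xi$.

**Lemma 7** *For any density $p$, there are a function $\phi$ with $|\phi|\le C$ and a number $V\in[cJ(2),C]$ such that, for all $0\le\tau\le1$,*

$$\mathbb E[\tau G\,\phi(\xi+\tau G)]\ge\tau^2V,\qquad \mathbb E[\phi(\xi+\tau G)^2e^{G^2/4}]\le3V.$$

**Proof** Put $\bar p=p_{\sqrt3}$. For $s\in[1,\sqrt2]$ we have $|\gamma_s'|\le C\gamma_{\sqrt3}$. So the functions $\psi_s=-p_s'/\bar p$ are uniformly bounded and form a continuous curve in $L^2(\bar p)$. Choose a probability measure $\mu$ on $[1,\sqrt2]$ for which $\psi=\int\psi_s\,d\mu(s)$ has the least norm, and let $V=\int\psi^2\bar p$. Minimality gives $-\int\psi p_s'\ge V$ for all $s\in[1,\sqrt2]$.

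Take $\phi=\psi*\gamma_1$. By Gaussian integration by parts, the first expectation is $-\tau^2\int\psi p'_{\sqrt{1+\tau^2}}\ge\tau^2V$. The second equals $\sqrt2\,\mathbb E\phi(\xi+\sqrt2\tau G)^2$. This is at most $\sqrt2\int\psi^2p_{\sqrt{1+2\tau^2}}\le\sqrt6V$.

It remains to bound $V$ below. Let $q=\int p_s\,d\mu(s)$, so that $\psi=-q'/\bar p$ and $I(q)\le1$. The function $m(\omega)=\int e^{-s^2\omega^2/2}d\mu(s)$ satisfies $m\ge e^{-\omega^2}$ and $|m^{(j)}|\le C(1+|\omega|)^jm$ for $j\le4$. Hence $e^{-3\omega^2/2}/m(\omega)$ is the Fourier transform of a kernel $\Theta$ with $|\Theta(u)|\le C(1+|u|)^{-4}$, and $\Theta*q=\bar p$. Apply (6) to $q(\cdot)/q(y)-1$ at the point $y$, integrate against $q(y)$, and use (5). The result is

$$\|\sqrt{\bar p}-\sqrt q\|_2^2\le CI(q). \tag{7}$$

In particular, the set $E=\{\bar p>4q\}$ satisfies $\int_E\bar p\le CI(q)$.

Hölder's inequality and $|\gamma_s'|^3/\gamma_s^2\le C\gamma_{\sqrt3}$ give $|q'|^3/q^2\le C\bar p$. Thus $q'^2/q\le C\bar p|\psi|^{1/2}$, and

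$$I(q)\le4V+C\int_E|\psi|^{1/2}\bar p\le4V+CV^{1/4}I(q)^{3/4}.$$

So $I(q)\le CV$. Finally, $p_2'(y)=\frac12\int u\gamma_1(u)(\bar p(y+u)-\bar p(y-u))\,du$. The Schwarz inequality, (5) and (7) yield

$$I(p_2)\le\int u^2\gamma_1(u)\|\sqrt{\bar p}(\cdot+2u)-\sqrt{\bar p}\|_2^2\,du\le CI(q)\le CV.\qquad\blacksquare$$

### 4.3 Convergence

**Proof of Theorem 4** Rescale so that $R=1/2$, and take $\phi,V$ from Lemma 7. Let $\Lambda=C(d+\log(1/\delta))\ge d$ and $\Phi=b\phi/\Lambda$, where $b$ is a small absolute constant. Put $Z_t=\|x_t-x^*\|^2$. A step is skipped only if it would make $Z_{t+1}>1$. So it suffices to study the iteration without skipping, up to the first time that $Z_t\ge1$.

Given $Z_t=\tau^2<1$, write $\rho_t=\xi_t+\tau G$ and $\|a_t\|^2=G^2+S$, where $S$ is an independent $\chi^2_{d-1}$ variable. Before rounding,

$$X:=\Lambda(Z_{t+1}-Z_t)=-2b\tau G\phi(\rho_t)+b^2\phi(\rho_t)^2(G^2+S)/\Lambda.$$

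Hence $|X|\le Cb|\phi(\rho_t)|(1+G^2+S/d)$. Use $e^X\le1+X+X^2e^{|X|}$, Lemma 7 and $\mathbb Ee^{S/(4d)}\le2$. For small $b$ they give

$$\mathbb Ee^X\le1-2bVZ_t+Cb^2V\le1-bV(2Z_t-1/32).$$

Set $\kappa=bV/32\le1$, $n=\lceil\Lambda/\kappa\rceil$ and $\Psi_t=e^{\Lambda\min\{Z_t,1\}}$. Rounding multiplies $\Psi_{t+1}$ by at most $e^{1/n}$. Considering $Z_t\ge1/32$ and $Z_t<1/32$ separately, we obtain

$$\mathbb E[\Psi_{t+1}\mid\text{past}]\le e^{1/n}\big((1-\kappa)\Psi_t+2\kappa e^{\Lambda/32}\big)\quad\text{on }\{Z_t<1\}.$$

By optional stopping, $Z_t$ reaches $1$ within $n$ steps with probability at most $e^{1-\Lambda}(e^{\Lambda/4}+2\kappa ne^{\Lambda/32})$. The probability that it does not, while $Z_{n+1}>1/16$, is at most $e^{1-\Lambda/16}(1+2e^{\Lambda/32})$. The sum is at most $Ce^{-\Lambda/32}\le\delta$. ■

**Proof of Corollary 6** Put $\beta=2/\theta$. For $0<s\le4$ and $\phi(y)=e^{(y-1)/s}$, both $\int\phi p_s$ and $\int\phi^2p_s$ are comparable to $s^\beta$, with constants depending on $\theta$. So (5) gives $J(s)\ge c_\theta s^\beta$.

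Run stages $j=0,\ldots,k-1$ with $R_j=2^{-j}$ and $\delta_j=8^{j-k}$. They use at most $C_\theta d\,2^{k\beta}$ equations. If the first failure is at stage $j$, the final error is at most $R_j+3\sum_{i\ge j}R_i\le7R_j$. The mean squared error is therefore at most $4^{-k}+49\sum_j\delta_jR_j^2\le50\cdot4^{-k}$. Take the largest $k\ge0$ that $T$ permits, and set the remaining $\eta_t$ to zero. ■

## 5. Storing Selected Equations

From now on the assumptions of Theorem 3 hold. Since $I(p)\ge1$, we have $\ell\ge\log d$. Thus $\ell$ exceeds any prescribed constant when $d_0$ is large.

For an interval $Q$, write $v(Q)=\min_b\int_Q(\sqrt p-b)^2$. Divide $Q$ into $n\ge2$ pieces of length $h$, and let $P_1,\ldots,P_{n-1}$ be the unions of adjacent pieces. The optimal constants $b_i$ on the $P_i$ satisfy $h(b_i-b_{i+1})^2\le2v(P_i)+2v(P_{i+1})$. Comparing each $b_i$ with $b_1$ gives

$$v(Q)\le Cn^2\sum_iv(P_i). \tag{8}$$

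A similar comparison on $Q_j\cap Q_{j\pm1}$ gives

$$w_{j\pm1}\le8w_j+10v_{j\pm1}. \tag{9}$$

We use the following theorem of Le Cam (1973) and Birgé (1983). Suppose that a family of distributions has a Hellinger $\delta$-net of size $n_0$. Given $C\delta^{-2}(\log n_0+u)$ independent observations from a member of the family, one can select a net point within distance $C\delta$ of it, with probability at least $1-e^{-u}$.

**Lemma 8** *Let $R\ge\varepsilon$, $s=\ell R\le1$, $0<\lambda\le1/20$ and $K=K(s,\lambda)\ge e^{-3\ell}$. An estimate with error at most $R$ can be improved to one with error at most $R/2$, with probability at least $1-2e^{-d}$, using $Cd\ell^3/K$ equations and $Cd^2\ell^4/\lambda$ bits.*

**Proof** Subtracting the given estimate, we observe pairs $(a,\rho)$ with $\rho=\langle a,x\rangle+\xi$ and $\|x\|\le R$. Denote their density by $P_x$. Let

$$\mathcal K=\{j:v_j\ge\lambda w_j\},\qquad D=\bigcup_{j\in\mathcal K}[(j-2)s,(j+2)s].$$

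We shall store the pairs with $\rho\in D$. By (9), an index $i\notin\mathcal K$ has $w_i\le16w_{i\pm1}$. The indices within distance two of $\mathcal K$ therefore have total mass at most $C\sum_{j\in\mathcal K}w_j\le CK/\lambda$. Since $\mathbb P(|\langle a,x\rangle|>s)\le2e^{-\ell^2/2}$, it follows that

$$\mathbb P(\rho\in D)\le CK/\lambda. \tag{10}$$

Let $\|x\|,\|x'\|\le R$ and $\|x-x'\|\ge R/4$. The variable $z=\langle a,x'-x\rangle$ has density at least $c/R$ on $[-2R,2R]$. Given such a value of $z$, the variable $\langle a,x\rangle$ is normal with mean at most $8R$ in absolute value and variance at most $R^2$. So it lies in $[-s,s]$ with probability at least $1/2$. Consequently,

$$\int_{\rho\in D}(\sqrt{P_x}-\sqrt{P_{x'}})^2\ge\frac cR\sum_{j\in\mathcal K}\int_{-2R}^{2R}\int_{Q_j}\big(\sqrt{p(y)}-\sqrt{p(y-z)}\big)^2dy\,dz\ge\frac{cK}{\ell^2}. \tag{11}$$

The last step uses (8) with $n=\lceil2\ell\rceil$ and the identity $v(P)=\frac1{2|P|}\iint_{P\times P}(\sqrt{p(y)}-\sqrt{p(y')})^2$.

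Partition $\mathbb R^{d+1}$ into grid cubes whose side $h\asymp e^{-C\ell}$ divides $s$. Record the cube containing $(a,\rho)$ if it lies in $\{\rho\in D\}$ and within distance $e^{C\ell}$ of the origin. Otherwise record a blank.

By the Poincaré inequality, $\sqrt{P_x}$ is within $Ch\sqrt{d+I(p)}$ in $L^2$ of a nonnegative function that is constant on cubes. By Chebyshev's inequality, the distant cubes have mass at most $e^{-C\ell}$. For large $C$, (11) thus shows that the laws of the records under $x$ and $x'$ are at Hellinger distance at least $c\sqrt K/\ell$.

By (5), this family of laws has a net of radius $e^{-2\ell}$ and size $e^{Cd\ell}$. The quoted theorem now locates $x$ to within $R/4$ from $Cd\ell^3/K$ records, with probability at least $1-e^{-d}$. By (10) and Chernoff's bound, at most $Cd\ell^3/\lambda$ records are nonblank, except with probability $e^{-d}$. We abandon the run if there are more. Each nonblank record, with its time index, takes $Cd\ell$ bits, as does the rounded output. ■

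**Proof of the upper bound in Theorem 3** Start at $0$, and halve the error bound $R=1,\frac12,\ldots$ as long as $R>\varepsilon$. Write $s=\ell R$ and $N=N(M,\varepsilon)$. Note that $N\ge d/3$, because $J\le1$ and $K\le2$.

If $s>1$ or $J(s)\ge K(s,d^2/M)$, use a Kaczmarz stage with $\delta=e^{-d}$. By (4), it needs $Cd/J(4R)\le C\ell^2d/J(s)\le C\ell^2N$ equations. Two rounded vectors occupy $Cd\ell$ bits.

Otherwise $K(s,d^2/M)>J(s)\ge e^{-3\ell}$. As $v_j\le w_j$, this forces $M\ge d^2$. Lemma 8 with $\lambda=d^2/(20M)$ then uses $C\ell^3N$ equations and $C\ell^4M$ bits.

There are at most $2\ell$ stages, and their total failure probability is at most $4\ell e^{-d}$. ■

**Calculation for Example 1** Let $\sigma\le s\le1$. Then $J(s)\asymp s^2+\alpha^2/(\alpha+s)$. For the upper bound, split $p_s'$ into its two components and bound $p_s$ below by either component. For the lower bound, use (4), and (5) with $\phi(y)=ye^{-y^2/(2s^2)}$.

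Next write $\sqrt p=g+b$, where $g=\sqrt{(1-\alpha)\gamma_1}$ and $b^2\asymp(\alpha\gamma_\sigma)^2/(\gamma_1+\alpha\gamma_\sigma)$. The quantities $v_j$ computed for $g$ sum to $O(s^2)$. For $b$, both $\|b\|_2^2$ and the quantity $v_0$ are comparable to $h$, while $\int_{|y|>1}b^2\le\sigma^2$. Also $w_0\asymp s+\alpha$, and $w_j\ge cs$ whenever $Q_j$ meets $[-1,1]$. It follows that

- $K(s,\lambda)\le C(s^2+h)$ always;
- $K(s,\lambda)\le Cs^2$ if $\lambda s\ge Ch$;
- $K(s,\lambda)\ge ch$ if $s^2\le ch$ and $\lambda(s+\alpha)\le ch$.

Hence $\inf_s(J+K)\asymp\min\{h,\max\{\alpha^{4/3},h^2/\lambda^2\}\}$. Put $\lambda=d^2/M$. ■

## 6. Lower Bounds for Algorithms with Bounded Memory

The lower bound comes from a single scale.

**Proposition 9** *Let $e^{-\ell}\le s\le1/(2\ell)$ and $\lambda>0$. Suppose that*

$$M_0\le\ell^{-27}\frac{d^2}\lambda,\qquad T\le\ell^{-20}\frac d{J(s)+K(s,\lambda)}.$$

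*Then no algorithm with $M_0$ bits and $T$ equations has error at most $\ell s/10$ with probability $2/3$ for every $\|x^*\|\le1$.*

### 6.1 The Reference Measure

Write $J=J(s)$ and $K=K(s,\lambda)$, and rescale so that $s=1$. The noise density, still called $p$, now has variance at most $e^{2\ell}$ and supremum at most $e^\ell$, and $J=I(p_1)$. Put $\nu=e^{-4\ell}$. By (4), $T\le e^{3\ell}$ and $\nu\le J$.

Draw the unknown vector $x$ from $\mu=N(0,\ell^2I_d/d)$. The shell $\mathcal S=\{\ell/2\le\|x\|\le2\ell\}$ consists of admissible vectors and has $\mu(\mathcal S)\ge3/4$. We shall show that every deterministic algorithm has

$$\int_{\mathcal S}\mathbb P_x(\|\hat x-x\|\le\ell/10)\,d\mu(x)<1/2. \tag{12}$$

Conditioning on the random seed then proves the proposition.

We need a window with bounded spectrum. Let $n_1=\lceil\ell^2\rceil$ and $U=18n_1$. Let $\zeta$ be the probability density proportional to $\big(\sin(u/2n_1)/(u/2n_1)\big)^{2n_1}$. Its Fourier transform is supported in $[-1,1]$, and $\zeta(u)\le(2n_1/|u|)^{2n_1}$. So $\chi=\mathbf 1_{[-2U/3,2U/3]}*\zeta$ takes values in $[0,1]$, has spectrum in $[-1,1]$, and satisfies

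$$1-\chi\le e^{-\ell^2}\ \text{on }[-U/3,U/3],\qquad\int_{|u|>U}(1+u^2)\chi(u)\,du\le e^{-\ell^2}.$$

Let $Y=e^{4\ell}$ and $r=(1-\nu)p_1+\nu\mathbf 1_{[-Y,Y]}/(2Y)$. Define

$$L_y(u)=1+\chi(u)\Big(\frac{p(y-u)}{r(y)}-1\Big)\ \text{ if }|y|\le Y,\qquad L_y(u)=1\ \text{ otherwise}.$$

Then $0\le L_y\le e^{10\ell}$ and $\|L_y-1\|_1\le e^{10\ell}$. Put $L_t(x)=L_{y_t}(\langle a_t,x\rangle)$.

For the rest of the proof, $\mathbb P$ and $\mathbb E$ refer to the *reference measure*. Under it, $x\sim\mu$, $a_t\sim N(0,I_d)$, $y_t\sim r$, and fair coins $b_t\in\{0,1\}$ are all independent. We write $\mathbb E_0$ when $x$ is held fixed.

Chebyshev's inequality gives $\int_{|y|>Y}r\le\nu$, and therefore $\mathbb E_0L_t(x)\le1+\nu$. Moreover $r(y)L_y(u)\ge\chi(u)p(y-u)\mathbf 1_{\{|y|\le Y\}}$. For $x\in\mathcal S$, the right side omits at most $2\nu$ of the true law of one equation. Hence every event $E$ determined by the data satisfies

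$$\mathbb P_x(E)\le\mathbb E_0\Big[\mathbf 1_E\prod_{t=1}^TL_t(x)\Big]+2T\nu,\qquad x\in\mathcal S. \tag{13}$$

### 6.2 Splitting the Likelihood

Set $\iota=\ell^9\lambda+\nu$. We distinguish two cases, and in each we fix a budget $m$ of exceptional equations.

- **Case I:** $\iota>\ell^{-11}$. Put $m=\lceil d\ell^{-6}\rceil$.
- **Case II:** $\iota\le\ell^{-11}$. Put $m=\lceil d\ell^{-11}/\iota\rceil\ge d$.

In both cases,

$$M_0\le md/10\quad\text{or}\quad m>T. \tag{14}$$

Indeed, in Case I we have $\lambda\ge\ell^{-20}/2$, which gives the first alternative. In Case II the first holds if $\ell^9\lambda\ge\nu$, and the second holds otherwise.

Let $\Omega(y)=[\lfloor y\rfloor-U,\lfloor y\rfloor+U+1]$ and

$$D(y)=\int_{\Omega(y)}\big(\sqrt{p(z)}-\sqrt{r(y)}\big)^2dz.$$

In Case II, call $y$ *rough* if $D(y)>\iota r(y)$. In Case I, no $y$ is called rough.

Fix an even Schwartz function $\Theta$ with $\mathbf 1_{[-1,1]}\le\hat\Theta\le\mathbf 1_{[-2,2]}$. Define

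$$A_y=L_y\ \text{ for rough }y,\qquad A_y=\Theta*L_y\ \text{ otherwise},$$

and put $A_t(x)=A_{y_t}(\langle a_t,x\rangle)$. The Fourier transform of $L_y-A_y$ vanishes on $[-1,1]$ and is bounded by $e^{10\ell}$. Therefore

$$\|(L_y-A_y)*\gamma_\tau\|_\infty\le\nu\qquad\text{for }\tau\ge\ell/2. \tag{15}$$

**Lemma 10** *With $\kappa=\ell^9(J+K)$,*

$$\iint\Upsilon(A_y(u)-1)\,du\;r(y)\,dy\le\kappa. \tag{16}$$

*In Case II, every $y$ that is not rough satisfies*

$$\int\Upsilon(L_y(u)-1)\,du+\int\Upsilon(A_y(u)-1)\,du\le C\iota. \tag{17}$$

**Proof** The properties of $\chi$ give

$$\int\Upsilon(L_y-1)\,du\le CD(y)/r(y)+\nu. \tag{18}$$

With (6), this proves (17).

*Smoothed likelihoods.* For $|y|\le Y$ let $\Delta_y(u)=p(y-u)/r(y)-1$. Write $4\Theta(4\,\cdot)=\Theta_1*\gamma_1$, where $\Theta_1$ is a fixed Schwartz function of integral one. The Fourier transform of $\Theta_1*\gamma_1$ is $1$ on $[-4,4]$. By the spectral supports of $\chi$ and $\Theta$,

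$$\Theta*L_y-1=\Theta*\big(\chi\cdot(\Theta_1*\gamma_1*\Delta_y)\big).$$

Here $\gamma_1*\Delta_y(u)=p_1(y-u)/r(y)-1$. Apply (6) twice, and then use (5) and $\|\sqrt r-\sqrt{p_1}\|_2^2\le2\nu$. This gives

$$\iint\Upsilon(\Theta*L_y-1)\,du\;r\,dy\le C\iint\chi(u)|\Theta_1(z)|\big((u-z)^2J+\nu\big)dz\,du\le CU^3J.$$

*Rough responses.* Let $b(y)$ be the mean of $\sqrt p$ on $\Omega(y)$, so that $\int b(y)^2dy\le1$. Since $\sqrt{p_1(y)}$ is the $L^2(\gamma_1)$ norm of $\sqrt{p(y-\cdot)}$,

$$\big(\sqrt{p_1(y)}-b(y)\big)^2\le v(\Omega(y))+2\int_{|u|>U}\gamma_1(u)\big(p(y-u)+b(y)^2\big)du.$$

We also have $D(y)=v(\Omega(y))+|\Omega(y)|\,(b(y)-\sqrt{r(y)})^2$. So (8) yields

$$D(y)\le CU^3\sum_{Q_j\subset\Omega(y)}v_j+E(y),\qquad\text{where }E\ge0\text{ and }\int E\le CU\nu.$$

The terms with $v_j<\lambda w_j$ contribute at most

$$CU^3\lambda\int_{\Omega(y)}p\le CU^3\lambda\big(Ur(y)+D(y)\big).$$

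For rough $y$ this is at most $D(y)/2$, because $U\asymp\ell^2$ and $\ell^9\lambda\le\iota\le1$. Absorbing these terms and integrating gives $\int_{\text{rough}}D\le CU^4K+CU\nu$. Now (18) completes the proof of (16). ■

For later use, note that $T\kappa\le d\ell^{-11}$, and that $m\iota\le2d\ell^{-11}$ in Case II.

### 6.3 Exceptional Measurement Vectors

Write $\hat F(\omega)=\int F(x)e^{-i\langle\omega,x\rangle}dx$, and identify $\mu$ with its density. Given a function $h$ on $\mathbb R^d$ with $0\le h\le e^d$, call $a$ *exceptional for $h$* if

$$\int_1^\infty|\widehat{h\mu}(\omega a)|\,d\omega>e^{-14\ell}\Big(\int h\,d\mu+e^{-d}\Big).$$

**Lemma 11** *A standard Gaussian vector is exceptional for a given $h$ with probability at most $e^{-d}$. If $a$ is not exceptional, then for all $y$,*

$$\int h(x)L_y(\langle a,x\rangle)\,d\mu\le\int h(x)\big(A_y(\langle a,x\rangle)+\nu\big)\,d\mu+e^{-d}.$$

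**Proof** The second claim follows from Parseval's formula and the bound on the Fourier transform of $L_y-A_y$.

For the first, let $F=h\mu/(\int h\,d\mu+e^{-d})$. Then $\|F\|_1\le1$ and $\|F\|_\infty\le e^{2d}(d/(2\pi\ell^2))^{d/2}$. For conjugate exponents $q\ge2\ge q'$, the sharp Hausdorff–Young inequality (Beckner, 1975) states that

$$\|\hat F\|_q\le(2\pi)^{d/q}\big(q'^{1/q'}q^{-1/q}\big)^{d/2}\|F\|_{q'}.$$

Since $q'^{q/q'}\le e$ and $\|F\|_{q'}^q\le\|F\|_\infty$, it gives $\|\hat F\|_q^q\le(2\pi)^d(e/q)^{d/2}\|F\|_\infty$. Take $q=d/\ell$. The density of $\omega a$ is at most $(2\pi\omega^2)^{-d/2}$, so

$$\big(\mathbb E|\hat F(\omega a)|^q\big)^{1/q}\le(e^5/\ell)^{\ell/2}\omega^{-\ell}.$$

By Minkowski's inequality, $\int_1^\infty|\hat F(\omega a)|\,d\omega$ has $L^q$ norm at most $e^{-15\ell}$. Markov's inequality bounds the probability by $e^{-\ell q}=e^{-d}$. ■

### 6.4 The Backward Process

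Let $k$ be the largest even integer not exceeding $d/\ell^2$. Set $H=e^{k/(10\ell)}$ and $\Gamma=e^{k/4}$. Run the algorithm under the reference measure, and define truncated likelihoods of its states by

$$f_0=\mathbf 1_{\mathcal S},\qquad\tilde f_t(x)=\mathbb E_0[f_{t-1}(x)L_t(x)\mid W_t],\qquad f_t=\tilde f_t\mathbf 1_{\{\tilde f_t\le H\}}.$$

The functions $\tilde f_t$ and $f_t$ are determined by $W_t$.

Fix $n\le T$ and a set $\mathcal A\subset\mathcal S$ determined by $W_n$. We wish to bound $\mathbb E\int_{\mathcal A}\tilde f_n\,d\mu$. Write $[z]=\max\{2z-1,1/2\}$, so that the mean of $[z]^{b_t}$ over the coin is $\max\{z,3/4\}$.

Start with $g_n=\mathbf 1_{\mathcal A}$ and go through $t=n,\ldots,1$. Call $t$ a *hit* if $a_t$ is exceptional for $f_{t-1}g_t$. Put

$$F_t=\begin{cases}[A_t]^{b_t},&t\text{ is not a hit},\\ e^{10\ell},&t\text{ is a hit, Case I},\\ [L_t]^{b_t},&t\text{ is a hit, Case II},\end{cases}\qquad g_{t-1}=g_tF_t\mathbf 1_{\{g_tF_t\le\Gamma\}}.$$

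The definition makes sense because $f_{t-1}g_t\le H\Gamma\le e^d$. Note also that $F_t\le e^{11\ell}$.

By induction, $g_t$ depends only on $W_t$ and on the equations and coins after time $t$. Hence $\mathbb E\int\tilde f_tg_t\,d\mu=\mathbb E\int f_{t-1}g_tL_t\,d\mu$. Whether $t$ is a hit does not depend on $b_t$. Apply Lemma 11 when $t$ is not a hit, and average over $b_t$ in either event. We obtain

$$\mathbb E\int\tilde f_tg_t\,d\mu\le(1+2\nu)\,\mathbb E\int f_{t-1}g_tF_t\,d\mu+e^{-d}. \tag{19}$$

A hit depends on the past through $f_{t-1}$ and on the future through $g_t$, which obstructs a direct martingale argument. The coins remove this obstruction, because an equation with $b_t=0$ contributes a constant factor.

**Lemma 12** *The probability of at least $m$ hits is at most $2e^{-d/8}$.*

**Proof** By (14) we may assume $M_0\le md/10$. Call a hit $t$ *idle* if we are in Case I or if $b_t=0$. Given the data, the coins at successive hits, read backward, are independent and fair. So in Case II, Hoeffding's inequality bounds by $e^{-m/8}\le e^{-d/8}$ the probability that there are $m$ hits and fewer than $m/4$ of the latest $m$ are idle. In Case I all hits are idle.

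Now fix the coins, a candidate $w$ for $W_n$, and a candidate set $B$ for the latest $m$ hits. These determine the idle subset $B_0$. Suppose that $|B_0|\ge m/4$. Run the backward recursion from the set $\mathcal A$ belonging to $w$, treating exactly the times in $B$ as hits. The resulting functions $g_t^{w,B}$ do not depend on the equations indexed by $B_0$. If the candidates are correct, then $g_t^{w,B}=g_t$ for $t\ge\min B$.

Condition on all equations outside $B_0$, and reveal those in $B_0$ in increasing order. When $t\in B_0$ is reached, $W_{t-1}$ is known, and hence so is $f_{t-1}g_t^{w,B}$. By Lemma 11, $a_t$ is exceptional for this function with conditional probability at most $e^{-d}$. The candidates are therefore correct with probability at most $e^{-dm/4}$. Summing over them gives $2^{M_0}T^me^{-dm/4}\le e^{-d/8}$. ■

### 6.5 Bounding the Product

Let $\Pi_t=\prod_{i=t}^nF_i(x)$. The hits are selected with knowledge of all the data, so we need an estimate that tolerates any selection.

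**Lemma 13** *For each $t\le n$ there is an event $\mathcal G$ such that*

$$\mathbb P(x\in\mathcal S,\ \mathcal G^c)\le e^{-k/2},\qquad\mathbb E\big[\Pi_t^{1+1/\ell}\mathbf 1_{\mathcal G}\big]\le e^{Cd/\ell^5}.$$

**Proof** Let $\mathcal G_0$ be the event that there are fewer than $m$ hits and that every set of at most $k$ measurement vectors has Gram matrix at least $(d/4)I$. A standard Gaussian $d\times k$ matrix has least singular value below $\sqrt d-\sqrt k-u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001). A union bound and Lemma 12 give $\mathbb P(\mathcal G_0^c)\le e^{-cd}$.

The event $\mathcal G_0$ does not involve $x$. Condition on data and coins in $\mathcal G_0$, and let $\mathcal I$ be a set of at most $k$ indices. The Gaussian vector $(\langle a_i,x\rangle)_{i\in\mathcal I}$ has covariance at least $(\ell^2/4)I$. It is thus the sum of two independent vectors, one of which has independent $N(0,\ell^2/4)$ entries. Conditioning on the other gives, for bounded integrable functions $\phi_i$,

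$$\Big|\int\prod_{i\in\mathcal I}\phi_i(\langle a_i,x\rangle)\,d\mu\Big|\le\prod_{i\in\mathcal I}\|\phi_i*\gamma_{\ell/2}\|_\infty\le\prod_{i\in\mathcal I}\|\phi_i\|_1. \tag{20}$$

In Case I, replace $F_i$ by $[A_i]^{b_i}$ at each hit, and set $B=\emptyset$. On $\mathcal G_0$ this reduces $\Pi_t$ by a factor of at most $(2e^{10\ell})^m\le e^{Cd/\ell^5}$. In Case II, let $B$ be the set of hits $i\ge t$ with $b_i=1$ and $y_i$ not rough. In both cases, the factors are now $[L_i]$ for $i\in B$ and $[A_i]^{b_i}$ for $i\notin B$. On $\mathcal G_0$ we have $|B|\iota\le2d\ell^{-11}$.

Put $\delta=\ell^{-3}$. Let $\mathrm{cl}(z)$ be $2(z-1)$ clipped to $[-\delta,\delta]$, and let $S(z)=[z]^{1+1/\ell}\mathbf 1_{\{[z]>1+\delta\}}$. For $z\le e^{11\ell}$,

$$[z]^{1+1/\ell}\le e^{(1+1/\ell)\mathrm{cl}(z)}(1+S(z)), \tag{21}$$

$$\mathrm{cl}(z)^2+\delta\,|\mathrm{cl}(z)-2(z-1)|+\delta^2S(z)\le C\Upsilon(z-1). \tag{22}$$

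We treat three contributions in turn.

*The unselected sum.* For fixed $x\in\mathcal S$, the variables $X_i=b_i\,\mathrm{cl}(A_i(x))$ are independent and bounded by $\delta$. By (15), $\mathbb E_0A_i(x)\le1+2\nu$. The density of $\langle a_i,x\rangle$ is at most one, so (16) gives $\mathbb E_0\Upsilon(A_i(x)-1)\le\kappa$. It follows from (22) that $\mathbb E_0e^{X_i/\delta}\le1+C\kappa/\delta^2$. Thus $\mathcal G_1=\{\sum_{i=t}^nX_i\le\delta k\}$ satisfies

$$\mathbb P(x\in\mathcal S,\ \mathcal G_1^c)\le e^{-k+Cd/\ell^5}.$$

*The selected sum.* For $i\in B$, define the function $\Xi_i=(\mathrm{cl}(L_{y_i})-\mathrm{cl}(A_{y_i}))/(2\delta)$. Then $|\Xi_i|\le1$, and

$$\|\Xi_i^j*\gamma_{\ell/2}\|_\infty\le C\iota/\delta^2\qquad\text{for all }j\ge1.$$

For $j\ge2$ this follows from (17) and (22). For $j=1$ we use (15) as well. Expand the $k$th power and apply (20) to each monomial. On $\mathcal G_0$ this gives

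$$\int\Big(\sum_{i\in B}\Xi_i(\langle a_i,x\rangle)\Big)^kd\mu\le k!\,\Big(1+\frac{C\iota}{\delta^2}\sum_{j\ge1}\frac1{j!}\Big)^{|B|}\le k!\,e^{Cd/\ell^5}.$$

As $k$ is even, the event $\mathcal G_2=\{\sum_{i\in B}\Xi_i(\langle a_i,x\rangle)\le3k\}$ satisfies $\mathbb P(\mathcal G_0\setminus\mathcal G_2)\le e^{-k+Cd/\ell^5}$.

*The large values.* For $t\le i\le n$, let $S_i=S(L_{y_i})$ if $i\in B$ and $S_i=S(A_{y_i})$ otherwise. For $i\in B$, (17) and (22) give $\|S_i\|_1\le C\iota/\delta^2$. The variables $\|S(A_{y_i})\|_1$ are independent, with means at most $C\kappa/\delta^2$. Enlarging the product over $i\notin B$ to one over all $i$, we get

$$\math\mathbb E\Big[\mathbf 1_{\mathcal G_0}\prod_i(1+e\|S_i\|_1)\Big]\le e^{Cd/\ell^5}. \tag{23}$$

Let $\mathcal G_3$ be the event that fewer than $k$ of the numbers $S_i(\langle a_i,x\rangle)$ are nonzero. A nonzero value is at least one. So by (20) and (23),

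$$\mathbb P(\mathcal G_0\setminus\mathcal G_3)\le\mathbb E\Big[\mathbf 1_{\mathcal G_0}\sum_{|\mathcal I|=k}\prod_{i\in\mathcal I}\|S_i\|_1\Big]\le e^{-k+Cd/\ell^5}.$$

On $\mathcal G_3$, the expansion of $\prod_i(1+S_i(\langle a_i,x\rangle))$ contains only monomials of degree less than $k$. By (20) and (23) again, its expectation over $\mathcal G_0\cap\mathcal G_3$ is at most $e^{Cd/\ell^5}$.

Take $\mathcal G=\mathcal G_0\cap\mathcal G_1\cap\mathcal G_2\cap\mathcal G_3$. On this event the exponential factors in (21) have product at most $e^{14\delta k}\le e^{14d/\ell^5}$. Both claims follow, since $k\asymp d/\ell^2$. ■

### 6.6 Completing the Proofs

**Proof of Proposition 9** We first show that

$$\mathbb E\mu(\mathcal A)\le2/H\quad\Longrightarrow\quad\mathbb E\int_{\mathcal A}\tilde f_n\,d\mu\le\nu. \tag{24}$$

We have $g_tF_t\le\mathbf 1_{\mathcal A}\min\{\Pi_t,\Gamma e^{11\ell}\}$. By Lemma 13, replacing $g_tF_t$ by $g_{t-1}$ in the expectation on the right of (19) costs at most

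$$H\Gamma e^{11\ell}\,\mathbb P(x\in\mathcal S,\ \Pi_t>\Gamma)\le H\Gamma e^{11\ell}\big(e^{-k/2}+\Gamma^{-1-1/\ell}e^{Cd/\ell^5}\big)\le e^{-k/(10\ell)}.$$

At time zero, Lemma 13 and Hölder's inequality give

$$\mathbb E\int f_0g_0\,d\mu\le\Gamma e^{-k/2}+(2/H)^{1/(\ell+1)}e^{Cd/\ell^5}\le e^{-k/(12\ell^2)}.$$

Iterate (19), using $f_t\le\tilde f_t$ and $(1+2\nu)^T\le2$. The integral in (24) has expectation at most

$$2\big(e^{-k/(12\ell^2)}+Te^{-k/(10\ell)}+Te^{-d}\big)\le\nu.$$

This proves (24).

Since $\mathbb E\int\tilde f_n\,d\mu\le(1+\nu)^T\le2$, we may apply (24) to $\mathcal A=\{\tilde f_n>H\}$. So each forward truncation removes expected mass at most $\nu$. Later factors $L_t$ would multiply this mass by at most two. Without truncation, the recursion would produce $\mathbf 1_{\mathcal S}\,\mathbb E_0[\prod_tL_t\mid W_T]$. This function therefore exceeds $f_T$ by expected mass at most $2T\nu$.

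Every ball of radius $\ell/10$ has $\mu$-measure at most $(e/100)^{d/2}\le1/H$. Apply (24) once more, with $n=T$ and with $\mathcal A$ the part of $\mathcal S$ within distance $\ell/10$ of the output. By (13), the left side of (12) is at most $\nu+4T\nu<1/2$. ■

**Proof of the lower bound in Theorem 3** Take $\lambda=d^2/M$. Choose $s\in[\varepsilon,1]$ at which the expression in (2) is at least $N(M,\varepsilon)/2$. If $s\le1/(2\ell)$, Proposition 9 gives the claim, since $\ell s/10\ge\varepsilon$.

Otherwise (4) gives $N(M,\varepsilon)\le10d\ell^2$. Apply Proposition 9 at the scale $1/(2\ell)$, where $J+K\le3$. It shows that accuracy $1/20$ needs more than $\ell^{-20}d/3\ge\ell^{-30}N(M,\varepsilon)$ equations. ■

**Proof of Corollary 5** Apply Theorem 4 with $\delta=e^{-d}$ and $R=1,\frac12,\ldots$ There are at most $2\ell$ stages, and by (4) each uses at most $CN_0$ equations and $Cd\ell$ bits. For the lower bound, take $M=d^2/2$ in Theorem 3 and note that $K(s,2)=0$. ■

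## 7. Discussion

Up to logarithmic factors, an optimal one-pass method needs only two operations. It takes relaxed Kaczmarz steps, or it stores the equations whose residuals fall where the noise density is rough. Formula (2) says which to use at each scale, and Theorem 3 shows that no other use of memory gives a polynomial gain.

The result has several limits. The logarithmic factors and the constant $d_0$ are large. Lemma 8 searches a net, so only the Kaczmarz stages reduce to a simple update. The relaxation rule depends on the noise density, and its description is not charged to the memory. The lower bound uses a single pass and isotropic Gaussian measurements. We do not know the corresponding formula for several passes, for an unknown noise density, or for ill-conditioned measurements.
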